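# Label Shift Estimation from Sampled Predictions: A Weak Fourth-Moment Law and the Value of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated classifier $f$ can be used for label shift estimation in two ways. Maximum likelihood (MLLS) reads the probability vector $f(x)$, whereas the soft confusion matrix is defined through one label drawn from $f(x)$. If $\sigma$ is the smallest eigenvalue of that matrix, the resulting squared errors under mild shift scale as $1/\sigma$ and $1/\sigma^2$. We ask how much of this gap can be closed when the probabilities are hidden but labels can be drawn repeatedly at unit cost. Our results are: (i) for two classes, a formula for the optimal information per draw, correct up to universal constants for every calibrated predictor and every shift from a uniform source, which under mild shift is the weak fourth moment of the predicted margin; (ii) the largest possible gain from choosing the number of draws adaptively, which under mild shift is $\Theta(\log(1/\sigma))$ for two classes but $\Theta(\min\{(k\sigma)^{-1},(k\sigma^2)^{-1/3}\})$ for $k\ge3$ classes; and (iii) a lower bound showing that these gains require source data, although MLLS requires only calibration.

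## 1 Introduction

Under label shift, class proportions change between a source and a target domain while each class keeps its distribution of inputs. Garg, Wu, Balakrishnan and Lipton [1] showed that the two standard estimators of the change, Black Box Shift Estimation (BBSE) [2] and Maximum Likelihood Label Shift (MLLS) [3, 4], both match distributions in a latent space. They attributed the advantage of MLLS to its finer latent space. The latent variable of MLLS is the calibrated vector $f(x)$, and that of the soft confusion matrix is a random label $\hat y\sim f(x)$.

When $f(x)$ is visible, the random label can be averaged out. Some predictors, however, reveal only samples, such as a language model that does not report probabilities or a pool of annotators. With $k$ classes, a uniform source and a small shift, one draw on each of $N$ examples gives mean squared error $1/(k\sigma^2N)$ in the worst direction. With the probability vectors, MLLS would achieve $1/(\sigma N)$ asymptotically.

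Further draws on an example refine the latent space, but they could also be spent on new examples. *When is it worth drawing again, and how much of the advantage of MLLS can be recovered?*

First, we answer this question for every calibrated binary predictor (Theorem 1). Let $\theta=f_1(x)-f_2(x)$ be the margin. Under mild shift and up to constants, the information about the shift is as follows.

| Access to the predictor | Information per query |
|---|---|
| Probability vector | $\mathbb E\theta^2$ |
| One draw per example | $(\mathbb E\theta^2)^2$ |
| Best use of repeated draws | $\sup_\delta\delta^4\,\mathbb P(\lvert\theta\rvert\ge\delta)$ |

The last quantity can be of the order of either of the first two. The theorem also covers arbitrarily severe shifts, with the same constants.

Second, we determine how much is gained by letting the number of draws depend on their outcomes (Theorem 2). With two classes the largest gain is logarithmic in $1/\sigma$. With three classes it is of order $\sigma^{-2/3}$, because one label can cheaply identify the rare examples on which two other labels are worth comparing.

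Third, we show that a procedure with no source data improves on one draw per example by at most a factor $O(k)$ (Theorem 3).

In summary, we give (i) an instance-wise characterization of the cost of binary label shift estimation from sampled predictions; (ii) the worst-case value of adaptivity, sharp in both $k$ and $\sigma$; and (iii) a lower bound for procedures that rely on calibration alone.

## 2 Problem Setup

The labels are $1,\dots,k$, and $p_s(x\mid y)=p_t(x\mid y)$. The source prior is uniform, as in the experiments of [1]. We estimate the weights $w_y=p_t(y)/p_s(y)$, which lie in $\mathcal W=\{w\ge0:\mathbf 1^Tw=k\}$. We write $\mathbb E_w$ for expectation under the target with weights $w$, and $\mathbb E_s=\mathbb E_{\mathbf 1}$ for the source. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**Definition 1 (Calibration).** A predictor with output $F=f(x)\in\Delta^{k-1}$ is calibrated if $\mathbb P_s(y=j\mid F)=F_j$ for all $j$.

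All predictors below are calibrated. Hence $\mathbb E_sF=\mathbf 1/k$, and the target law of $F$ has density $F^Tw$ with respect to its source law. Conversely, every law on the simplex with mean $\mathbf 1/k$ belongs to a calibrated predictor: take $x=F$ and $y\sim F$.

The soft confusion matrix equals $C=\mathbb E_s[FF^T]$ [1, proof of Proposition 1]. Let $\mathcal V=\{v:\mathbf 1^Tv=0\}$, and for symmetric $H$ put
$$\lambda(H)=\min\{v^THv:\ v\in\mathcal V,\ \|v\|=1\}.$$
Since $C\mathbf 1=\mathbf 1/k$ and $C\preceq I/k$, the smallest eigenvalue of $C$ is $\sigma=\lambda(C)\le1/k$. We assume $\sigma>0$, which is the identifiability condition of [1].

**Definition 2 (Sampled access).** A *draw* at $x$ returns a label $\hat y\sim f(x)$, independently of everything else given $x$. A *procedure* has an unlimited supply of independent target examples and sees them only through draws. It may randomize, adapt to all earlier outcomes, and return to earlier examples. Its number of draws is bounded by some arbitrary constant. Its *cost* is the expected number of draws, and its *risk* is
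$$\max_{v\in\mathcal V,\ \|v\|=1}\mathbb E_w\big(v^T(\hat w-w)\big)^2 .$$

Except in Section 5.3, the source law of $F$ is known, as in the population analysis of [1].

A non-uniform source can be converted to a uniform one by keeping each drawn label $y$ with probability $\min_jp_s(j)/p_s(y)$. The kept labels are draws from the predictor calibrated for the uniform prior, and each costs at most $\max_jp_s(j)/\min_jp_s(j)$ draws in expectation. The conversion can be reversed at the same price.

## 3 Prior Work

Analyses of label shift estimators treat the output observed at each example as given. This holds for the error bounds in [1, 2, 5], the semiparametric approach of [6], and the robustness results of [7]. It also holds for prevalence estimation from one language-model verdict per item [8]. Dorner and Hardt [9] study repeated labeling for a different task, the comparison of two classifiers, and find that one label per example is best.

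The closest work is that of Lee and Valiant [10]. They estimate the fraction $\rho\le1/2$ of coins with bias at least $1/2+\Delta$, when all other coins have bias at most $1/2-\Delta$. At constant confidence, they show that accuracy $\epsilon$ takes $\Theta(\rho/(\epsilon^2\Delta^2))$ flips, and that non-adaptive methods lose a factor of at least order $\log(1/\rho)$. For known bias distributions, they show that the solution of a linear program over single-coin stopping rules is optimal up to constants.

Our Proposition 1 is a matrix form of their reduction to one coin. We use it as a tool and do not claim the idea. Their explicit rate does not cover our setting, because a calibrated predictor satisfies their separation assumption only if it is perfect. Theorem 1 evaluates the stopping problem for all calibrated binary predictors. To our knowledge, neither this evaluation nor the polynomial gap of Theorem 2 has appeared before.

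Our screening rule abandons unpromising examples early. This idea is standard in [10] and in searches for a most biased coin [11, 12]. Adaptive replication is also studied for nested expectations [13, 14], where the aim is to estimate a given functional of an unknown distribution.

## 4 Repeated Draws as a Latent Space

We first place repeated draws in the framework of [1]. Proofs are in Appendix A.

### 4.1 Rules and Their Hessians

A *rule* is a bounded stopping time $\tau$ for the draws at one example. It may use an independent random seed. Its transcript $Z$ consists of the seed and $\hat y_1,\dots,\hat y_\tau$. The calibrated predictor associated with this latent variable is
$$M_\tau=\mathbb E_s[F\mid Z]=\mathbb P_s(y=\cdot\mid Z).$$
The target law of $Z$ has density $M_\tau^Tw$ with respect to its source law. For $w$ with positive entries, the negative Hessian of the MLLS objective for $M_\tau$ at the true weights is
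$$H_\tau(w)=\mathbb E_s\!\left[\frac{M_\tau M_\tau^T}{M_\tau^Tw}\right].$$

**Definition 3 (Information per draw).** Let
$$\Gamma(w)=\sup_\tau\frac{\lambda(H_\tau(w))}{\mathbb E_w\tau}.$$
Let $\Gamma^{\rm na}(w)$ be the same supremum over *non-adaptive* rules, for which $\tau$ depends only on the seed. We omit the argument when $w=\mathbf 1$.

The event $\{\tau=0\}$ depends only on the seed and contributes to neither part of the ratio. We may therefore take $\tau\ge1$ in both suprema.

Since $\min_yw_y\le M_\tau^Tw\le\max_yw_y$, we have
$$\frac{\Gamma}{(\max_yw_y)^2}\le\Gamma(w)\le\frac{\Gamma}{(\min_yw_y)^2},$$
and likewise for $\Gamma^{\rm na}$. Results at $w=\mathbf 1$ thus extend to *mild* shifts, meaning those whose weights are bounded above and below by positive constants.

**Lemma 1.**

1. For any square-integrable function $h$ of the transcript, $v^TH_\tau(w)v\ge(\mathbb E_s[h\,v^TF])^2/\mathbb E_wh^2$.
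2. If $\tau\le\tau'$, then $H_\tau\preceq H_{\tau'}\preceq C$.
3. One draw gives $H_1=kC^2$. Consequently $k\sigma^2\le\Gamma^{\rm na}\le\Gamma\le\sigma$.

### 4.2 Information per Draw Determines the Risk

**Proposition 1.** Fix $w^*\in\mathcal W$ with smallest entry $w^*_{\min}>0$.

(a) For each rule with $\lambda(H_\tau(w^*))>0$, there is a function $g(Z)$ such that, for all $w\in\mathcal W$ and unit $v\in\mathcal V$,
$$\mathbb E_wg=w,\qquad \operatorname{Var}_w(v^Tg)\le\frac{\max_y(w_y/w^*_y)}{\lambda(H_\tau(w^*))}.$$

(b) Let $0<\eta<1$ and $\mathcal N=\{w\in\mathcal W:|w_y-w_y^*|\le\eta w_y^*\text{ for all }y\}$. If a procedure has cost at most $N$ throughout $\mathcal N$, its worst risk on $\mathcal N$ is at least
$$\left(\frac{N\Gamma(w^*)}{(1-\eta)^2}+\frac{\pi^2k}{(\eta w^*_{\min})^2}\right)^{-1}.$$

Average $g$ over examples, and let $N\to\infty$ and then $\eta\to0$. The two parts show that the local minimax risk is $(1+o(1))/(N\Gamma(w^*))$. For $\tau=1$ and $w^*=\mathbf 1$, the function in (a) is $C^{-1}e_{\hat y}$, whose average is BBSE. It remains to locate $\Gamma$ between the one-draw value $k\sigma^2$ and the MLLS value $\sigma$.

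## 5 Theoretical Analysis of Repeated Draws

Proofs for this section are in Appendix B.

### 5.1 Two Classes

Let $k=2$, $\theta=F_1-F_2$ and $w=(1+\beta,1-\beta)$. Then $F^Tw=1+\beta\theta$, $\mathbb E_s\theta=0$ and $\sigma=\mathbb E_s\theta^2/2$. The *weak fourth moment* of the margin is
$$A=\sup_{0<\delta\le1}\delta^4\,\mathbb P_s(|\theta|\ge\delta).$$

**Theorem 1 (Weak fourth-moment law).** For every calibrated binary predictor and every $\beta\in(-1,1)$,
$$\Gamma(w)\asymp\sup_{0<\delta\le1}\ \delta^2\,\mathbb E_s\!\left[\frac{\theta^2}{1+\beta\theta}\,\mathbb 1\{|\theta|\ge\delta\}\right].\tag{1}$$
In particular, $\Gamma\asymp A$.

The Fisher information about $\beta$ available to MLLS is $\mathbb E_s[\theta^2/(1+\beta\theta)]$. Equation (1) takes the part carried by margins of size at least $\delta$ and charges $\delta^{-2}$ draws per example for it.

Two logarithmic factors that one might expect are absent. Rare confident examples can be found without a logarithmic overhead. Conversely, a rule cannot gain a logarithmic factor by exploiting many scales $\delta$ at once. We prove the second fact by a pathwise comparison with a fair coin.

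**Corollary 1.** For $k=2$, the minimax risk over $\mathcal W$ at cost $N$ is $\asymp\min\{1,1/(NA)\}$.

**Example 1.** If $\mathbb E_s\theta^4\lesssim(\mathbb E_s\theta^2)^2$, then $\Gamma\asymp\sigma^2$, and one draw per example is optimal up to a constant.

**Example 2.** Let $\theta$ take each of the values $\pm1$ with probability $\sigma$, and be $0$ otherwise. Then $A=2\sigma$. A well-placed draw is worth a constant fraction of a full probability vector, while one draw per example loses a factor of order $1/\sigma$.

**Example 3.** Let $\theta$ be symmetric, with $\mathbb P_s(|\theta|\ge\delta)=(\delta_0/\delta)^4$ for $\delta_0\le\delta\le1$. Then $A=\delta_0^4$, whereas $\mathbb E_s\theta^4=\delta_0^4(1+4\log(1/\delta_0))$. Thus the ordinary fourth moment cannot replace $A$.

### 5.2 The Value of Adaptivity

For $0<\sigma_0\le1/k$, let $G_k(\sigma_0)$ be the supremum of $\Gamma/\Gamma^{\rm na}$ over calibrated $k$-class predictors with $\sigma\ge\sigma_0$.

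**Theorem 2 (Adaptivity gap).** Every calibrated predictor satisfies
$$\Gamma^{\rm na}\ge\Gamma^{3/2}/9,\tag{2}$$
and for each $k\ge3$ the exponent $3/2$ cannot be lowered. Moreover,
$$G_2(\sigma_0)\asymp\log\frac1{\sigma_0},\qquad G_k(\sigma_0)\asymp\min\left\{\frac1{k\sigma_0},\ \frac1{(k\sigma_0^2)^{1/3}}\right\}\quad(k\ge3).$$

Inequality (2) holds because a near-optimal rule can be cut off after $O(\Gamma^{-1/2})$ draws. Few examples are followed for longer, and little remains to be learned about those that are.

The extremal three-class predictor has $\Gamma\asymp\sigma^{4/3}$ and $\Gamma^{\rm na}\asymp\sigma^2$. In its hardest direction $v$, the fourth moment of $v^TF$ is $O(\sigma^2)$. Theorem 1 therefore cannot be extended to more classes one direction at a time.

### 5.3 Estimation without Source Data

MLLS uses only the source prior and the fact that $f$ is calibrated. The estimators above also use the source law of the transcript. In the binary case, source examples can supply what is needed.

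**Remark 1.** Suppose that the two tuning parameters of the screening rule behind Corollary 1 are given, and that source examples can be queried at the same price as target examples. Once $NA$ exceeds a universal constant, error $O((NA)^{-1/2})$ is attainable with probability $0.9$ at total cost $N$. Source labels are not needed.

Without source examples, most of the gain disappears.

**Theorem 3 (Calibration alone is not enough).** Fix a calibrated predictor with source law $\mu$, and a unit $v\in\mathcal V$ with $Cv=\sigma v$. There are calibrated source laws $\mu_t$ with uniform prior and weights $w_t$, continuous in $t$, with $(\mu_0,w_0)=(\mu,\mathbf 1)$ and the following property. For every $r\in(0,1)$, procedures that see only target draws and have cost at most $N$ for $|t|\le r$ satisfy
$$\liminf_{N\to\infty}\ N\sup_{|t|\le r}\mathbb E\big(v^T(\hat w-w_t)\big)^2\ \ge\ \frac{(1-k\sigma)^2}{k^2\sigma^2\|v\|_\infty^2}.$$

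When $\sigma\le1/(2k)$, this is within a factor $4k$ of the one-draw value $1/(k\sigma^2)$. For $k=2$, it is exactly $(1-2\sigma)^2$ times that value. The construction uses the fact that a target law can be fitted exactly by a mixture with prescribed density ratios, an observation due to Tasche [15].

## 6 Conclusion

Repeated draws give a family of latent spaces between the soft confusion matrix and MLLS. For two classes, the best information per draw is given by (1). For more classes, adaptivity can be worth a polynomial factor, whose worst-case order we determined.

Our analysis assumes exact calibration and conditionally independent draws. For $k\ge3$ we have no closed form for $\Gamma$ on an individual predictor, and finding one is the main question left open.

## A Proofs from Section 4

We use the van Trees inequality [16] in the following form. Give the parameter the product cosine-squared prior $\omega$ on a cube of half-side $r$. For a unit direction $v$, a smooth scalar function $\psi$ of the parameter, and any estimator $\hat\psi$,
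$$\mathbb E_\omega\mathbb E(\hat\psi-\psi)^2\ge\frac{(\mathbb E_\omega\partial_v\psi)^2}{\mathbb E_\omega[v^T\mathcal Iv]+\pi^2/r^2},\tag{3}$$
where $\mathcal I$ is the Fisher information of the data. Its regularity conditions hold in both of our applications. Conditionally on variables whose law is free of the parameter, the data have a fixed finite support and smooth probabilities, with uniformly bounded scores.

### Proof of Lemma 1

We have $\mathbb E_s[h\,v^TF]=\mathbb E_s[h\,v^TM_\tau]$ and $\mathbb E_wh^2=\mathbb E_s[h^2M_\tau^Tw]$. Part 1 now follows from Cauchy–Schwarz. Part 2 is the conditional Jensen inequality.

A single draw equals $j$ with probability $1/k$, and then $M_1=kCe_j$. Hence $H_1=kC^2$. The upper bound $\Gamma\le\sigma$ follows from part 2 and $\tau\ge1$. ∎

### Proof of Proposition 1

(a) Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Let $\bar H=\Pi H_\tau(w^*)\Pi$, viewed as an operator on $\mathcal V$, and put $U=\Pi M_\tau/(M_\tau^Tw^*)$. Since $\Pi\,\mathbb E_sM_\tau=0$,
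$$\mathbb E_wU=\bar H(w-w^*),\qquad\mathbb E_{w^*}[UU^T]=\bar H.$$
Thus $g=w^*+\bar H^{-1}U$ is unbiased. The variance bound follows because the density of $\mathbb P_w$ with respect to $\mathbb P_{w^*}$ is at most $\max_y(w_y/w_y^*)$.

(b) Let $n$ bound the number of draws, and number the examples $1,\dots,n$ in order of first use. Let $M^{(i)}$ be the source posterior mean of $F$ given the labels observed at example $i$. The likelihood of all observations, relative to $w=\mathbf 1$, is $\prod_iw^TM^{(i)}$. Differentiating its logarithm twice gives, for $v\in\mathcal V$,
$$v^T\mathcal I(w)v=\sum_i\mathbb E_w\frac{(v^TM^{(i)})^2}{(w^TM^{(i)})^2}.$$

Fix $w$ and $i$. Treat the procedure's seed and the label sequences of all other examples, generated under $w$, as one seed. The number of draws at example $i$ is then a rule $\tau_{i,w}$, and the $i$-th summand is $v^TH_{\tau_{i,w}}(w)v$. For $w\in\mathcal N$,
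$$H_{\tau_{i,w}}(w)\preceq\frac{H_{\tau_{i,w}}(w^*)}{1-\eta},\qquad\sum_i\mathbb E_{w^*}\tau_{i,w}\le\frac N{1-\eta}.$$
In the last expression, $w^*$ governs example $i$ only, and the law of the seed is unchanged.

Take $\omega$ on a cube in $w^*+\mathcal V$ centered at $w^*$, with half-side $r=\eta w^*_{\min}/\sqrt k$. This cube lies in $\mathcal N$. Consider the rule that samples $w\sim\omega$, samples $i$ uniformly, and runs $\tau_{i,w}$. Applying the definition of $\Gamma(w^*)$ to it gives
$$\lambda(\mathbb E_\omega\mathcal I)\le N\Gamma(w^*)/(1-\eta)^2.$$
Now use (3) with the minimizing direction $v$ and $\psi=v^Tw$. ∎

## B Proofs from Section 5

### B.1 Notation for Two Classes

Code the draws as $\xi_t=\pm1$, with $+1$ for label 1, and let $S_t=\xi_1+\dots+\xi_t$. Write $\mathbb P^\theta$ and $\mathbb E^\theta$ for their law and expectation given the margin, so that $\mathbb P^0$ describes a fair coin. Let $\mu$ be the source law of $\theta$, and put $\bar\theta_\tau=\mathbb E_s[\theta\mid Z]$. Then
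$$2\lambda(H_\tau(w))=\mathbb E_s\frac{\bar\theta_\tau^2}{1+\beta\bar\theta_\tau}.\tag{4}$$

Integrating the tail bound $\mathbb P_s(|\theta|\ge u)\le\min\{1,A/u^4\}$ gives
$$\mathbb E_s[\theta^2;|\theta|\ge\delta]\le2A/\delta^2,\qquad\mathbb E_s\theta^2\le2\sqrt A.\tag{5}$$

Define
$$B=\mathbb E_s\frac{\mathbb 1\{|\theta|\ge1/2\}}{1+\beta\theta}.$$
The right side of (1) is at least $\max\{A/2,B/16\}$, and by (5) it is at most $4A+B$. At $\beta=0$ we have $B\le16A$. Theorem 1 therefore follows once we show that $\Gamma(w)\asymp A+B$.

### B.2 Theorem 1: Upper Bound on the Information

**Lemma 2.** Every rule $\tau\ge1$ satisfies $\mathbb E_s\bar\theta_\tau^2\lesssim A\,\mathbb E_w\tau$, uniformly in $\beta$.

*Proof.* The claim is immediate if $A\ge1/32$. Otherwise put $r=(2A)^{1/4}<1/2$. Then
$$\mathbb P_s(|\theta|<r)\ge1/2,\qquad\mathbb P_w(|\theta|<r)\ge1/4.$$

Let $R_t=\max\{\sqrt t,|S_1|,\dots,|S_t|\}$, with $R_0=0$. This process is nondecreasing and has increments at most $1$. The likelihood ratio of $\mathbb P^\theta$ to $\mathbb P^0$ is
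$$L_t(\theta)=\prod_{i\le t}(1+\theta\xi_i)\le e^{|\theta|R_t}.$$

Suppose that $t\ge1$ and $|\theta|R_t\le1/2$. Then $|\theta|\le1/2$, and
$$|\log L_t(\theta)|=\Big|S_t\operatorname{artanh}\theta+\tfrac t2\log(1-\theta^2)\Big|\le\tfrac43|\theta|R_t+\tfrac23\theta^2R_t^2\le2|\theta|R_t.$$
Consequently, for all $t\ge0$,
$$|\theta|R_t\le1/2\quad\Longrightarrow\quad L_t(\theta)\ge1/e\ \text{ and }\ |L_t(\theta)-1|\le4|\theta|R_t.\tag{6}$$

Let $T_\theta$ be the first $t$ with $\max\{|\theta|,r\}R_t>1/2$. These are bounded stopping times with $T_\theta\le T_0$. Put $\tau'=\min\{\tau,T_0\}$ and $R=R_{\tau'}$, and define the event
$$D=\{T_\theta\le\tau\}=\big\{\max\{|\theta|,r\}>1/(2R)\big\}.$$
We first bound $\mathbb E^0R^2$ by the cost. We then bound the contributions of $D$ and $D^c$ in terms of $A\,\mathbb E^0R^2$.

**Step 1: the cost.** On $\{\tau'>t\}$, (6) applies to every $|\theta|<r$. Hence $\mathbb P_w(\tau'>t)\ge\mathbb P^0(\tau'>t)/(4e)$. Summing over $t$, and using Doob's inequality with $\mathbb E^0S_{\tau'}^2=\mathbb E^0\tau'$, we obtain
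$$\mathbb E^0R^2\le5\,\mathbb E^0\tau'\le20e\,\mathbb E_w\tau.\tag{7}$$

**Step 2: the event $D$.** We have $|\theta|R_{T_\theta}\le3/2$. Changing measure at time $T_\theta$ therefore gives
$$\mathbb P^\theta(T_\theta\le\tau)\le e^{3/2}\,\mathbb P^0(T_\theta\le\tau).$$
For every $\delta>0$,
$$\int\theta^2\,\mathbb 1\{\max\{|\theta|,r\}>\delta\}\,d\mu\le3A/\delta^2.$$
This follows from the first bound in (5) when $\delta\ge r$, and from the second when $\delta<r$. Fubini's theorem with $\delta=1/(2R)$ now yields
$$\mathbb E_s\big(\mathbb E_s[\theta\mathbb 1_D\mid Z]\big)^2\le\mathbb E_s[\theta^2;D]\le12e^{3/2}A\,\mathbb E^0R^2.\tag{8}$$

**Step 3: the event $D^c$.** If $\tau\ge T_0$, then $D$ holds for every $\theta$, so $\mathbb E_s[\theta\mathbb 1_{D^c}\mid Z]=0$.

Suppose that $\tau<T_0$. Then $R=R_\tau$, and $D^c$ is the event that $\theta$ lies in $J=[-1/(2R),1/(2R)]$. This interval contains $(-r,r)$. By (6),
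$$\bar L:=\int L_\tau\,d\mu\ge\frac1{2e}.$$
Since $\int\theta\,d\mu=0$, (5) and (6) also give
$$\Big|\int_J\theta L_\tau\,d\mu\Big|=\Big|\int_J\theta(L_\tau-1)\,d\mu-\int_{J^c}\theta\,d\mu\Big|\le4R\int_J\theta^2d\mu+2R\int_{J^c}\theta^2d\mu\le8R\sqrt A.$$
The source law of $Z$ has density $\bar L$ with respect to $\mathbb P^0$. Bayes' formula gives
$$\mathbb E_s\big(\mathbb E_s[\theta\mathbb 1_{D^c}\mid Z]\big)^2=\mathbb E^0\!\left[\frac{(\int_J\theta L_\tau\,d\mu)^2}{\bar L};\ \tau<T_0\right]\le128e\,A\,\mathbb E^0R^2.\tag{9}$$

The two conditional expectations in (8) and (9) sum to $\bar\theta_\tau$. Combining these bounds with (7) proves the lemma. ∎

To handle the denominator in (4), let
$$\phi(u)=\frac{(|u|-1/2)_+^2}{1+\beta u}.$$
This function is convex on $[-1,1]$, because $a^2/b$ is jointly convex for $b>0$ and nondecreasing in $a\ge0$. Treating $|u|\le3/4$ and $|u|>3/4$ separately shows that
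$$\frac{u^2}{1+\beta u}\le4u^2+9\phi(u).$$
Jensen's inequality gives $\mathbb E_s\phi(\bar\theta_\tau)\le\mathbb E_s\phi(\theta)\le B/4$. By (4), Lemma 2 and $\tau\ge1$, we conclude that $\Gamma(w)\lesssim A+B$.

### B.3 Theorem 1: Rules That Attain the Bound

For $\delta\in(0,1]$, put
$$a=A/\delta^4,\qquad b=\lceil32/\delta^2\rceil,\qquad\ell=\lceil\log(e+1/a)\rceil.$$
The *screening rule* with tuning parameters $(\delta,\ell)$ draws up to $\ell$ batches of $b$ labels. After batch $j$, it stops with output $h=0$ if $|S_{jb}|<\delta jb/2$. If all $\ell$ checks are passed, it outputs $h=\operatorname{sign}S_{\ell b}$.

**Lemma 3.** The screening rule has the following properties.

1. $\theta\,\mathbb E^\theta h\ge0$ for every $\theta$.
2. $\mathbb P^\theta(h=\operatorname{sign}\theta)\ge3/4$ when $|\theta|\ge\delta$.
3. $\mathbb P_s(h\ne0)\le258a$ and $\mathbb E_s\tau\lesssim\delta^{-2}$.

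*Proof.* For $\theta>0$, a path with output $1$ is at least as likely as its negation, which has output $-1$. This and symmetry prove part 1.

For $\theta\ge\delta$, Hoeffding's inequality gives $\mathbb P^\theta(S_{jb}<\delta jb/2)\le e^{-4j}$. A union bound and symmetry prove part 2.

For $|\theta|<\delta/4$, Hoeffding's inequality shows that check $j$ is passed with probability at most $2e^{-j}$. Such a margin has $\mathbb P^\theta(h\ne0)\le2a$ and $\mathbb E^\theta\tau\le3b$. The other margins have total mass at most $\min\{1,256a\}$ and use at most $\ell b$ draws. Part 3 follows because $\ell\min\{1,256a\}\lesssim1$. ∎

**Step 1: attaining $A$.** Choose $\delta$ with $\mathbb P_s(|\theta|\ge\delta)\ge a/2$, which is possible by the definition of $A$. Lemma 3 and $1+\beta\theta\le2$ give
$$\mathbb E_s[h\theta]\ge a\delta/4,\qquad\mathbb E_wh^2\lesssim a,\qquad\mathbb E_w\tau\lesssim\delta^{-2}.\tag{10}$$
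By Lemma 1, $\lambda(H_\tau(w))\gtrsim a\delta^2=A/\delta^2$. Hence $\Gamma(w)\gtrsim A$.

**Step 2: attaining $B$.** Exchanging the labels if necessary, write $\beta=2q-1$ with $0<q\le1/2$. Put $\varepsilon=F_2$, so that
$$1+\beta\theta=2q(1-\varepsilon)+2(1-q)\varepsilon\le2(q+\varepsilon).$$
The left side is at least $q+\varepsilon$ when $\theta\ge1/2$, and at least $1$ when $\theta\le-1/2$. Thus
$$B\le16A+B',\qquad\text{where } B'=\mathbb E_s\frac{\mathbb 1\{\theta\ge1/2\}}{q+\varepsilon}.$$

Run the screening rule with $\delta=1/2$. It costs $O(1)$ and has $\mathbb P_s(h=1)\lesssim A$. If $h=1$, keep drawing until label 2 appears or $n=\lceil1/q\rceil$ further draws have been made. Let $g$ be the number of further draws, with $g=0$ if $h\ne1$.

Given $\theta$ and $h=1$, the variable $g$ is geometric with parameter $\varepsilon$, truncated at $n$. Its mean is $\sum_{j<n}(1-\varepsilon)^j$, which lies between $n/(1+n\varepsilon)$ and $\min\{1/\varepsilon,2/q\}$. Its second moment is at most $\min\{2/\varepsilon^2,4/q^2\}$. Hence
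$$\frac1{q+\varepsilon}\le\mathbb E^\theta[g\mid h=1]\le\frac3{q+\varepsilon},\qquad\mathbb E^\theta[g^2\mid h=1]\le\frac{12}{(q+\varepsilon)^2}.$$
It follows that $\mathbb E_wg\le6$, so the whole rule costs $O(1)$. It also follows that
$$\mathbb E_wg^2\le24\big(B'+4\,\mathbb P_s(h=1)\big),\qquad\mathbb E_s[g\theta]\ge\tfrac38B'-2\,\mathbb P_s(h=1).$$
The first bound uses $\varepsilon>1/4$ for $\theta<1/2$. The second uses part 2 of Lemma 3 for $\theta\ge1/2$, and the bound $1/\varepsilon\le2$ on the conditional mean for $\theta<0$.

If $B'/A$ exceeds a sufficiently large universal constant, Lemma 1 applied to $g$ gives $\Gamma(w)\gtrsim B'\gtrsim B$. Otherwise $B\lesssim A\lesssim\Gamma(w)$ by Step 1. This completes the proof of Theorem 1. ∎

### B.4 Proofs of Corollary 1 and Remark 1

For the lower bound in Corollary 1, apply Proposition 1(b) with $w^*=\mathbf 1$ and $\eta=1/2$, and use $\Gamma\lesssim A$.

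For the upper bound, output $\mathbf 1$ if $NA$ is below a large constant. Otherwise use the screening rule in (10). Since $a\le2$, we have $\delta^2\ge A/2$, so the budget allows $m\asymp N\delta^2\ge1$ examples. Proposition 1(a) with $w^*=\mathbf 1$ gives risk $\lesssim\delta^2/(mA)\asymp1/(NA)$ throughout $\mathcal W$.

For Remark 1, also screen $m$ source examples, and take one fresh draw $\xi$ on each. Then $\mathbb E_s[h\xi]=\mathbb E_s[h\theta]$ and $\mathbb E_wh=\mathbb E_s[h(1+\beta\xi)]$. Write $\hat{\mathbb E}_t$ and $\hat{\mathbb E}_s$ for the target and source sample means, and set
$$\hat\beta=\frac{\hat{\mathbb E}_th-\hat{\mathbb E}_sh}{\hat{\mathbb E}_s[h\xi]},\qquad\text{so that}\qquad\hat\beta-\beta=\frac{\hat{\mathbb E}_th-\hat{\mathbb E}_s[h(1+\beta\xi)]}{\hat{\mathbb E}_s[h\xi]}.$$
In the last fraction, the numerator has mean zero and the denominator has mean at least $a\delta/4$. Both have variance $\lesssim a/m$. Since $ma\delta^2\asymp NA$, Chebyshev's inequality proves the claim. ∎

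### B.5 Proof of Theorem 2

All expectations in this proof are under the source.

**Step 1: truncation.** Fix a rule $\tau\ge1$ with $\gamma=\lambda(H_\tau)/\mathbb E\tau>0$. Put $n=\lceil\sqrt{2/\gamma}\rceil$. Since $\gamma\le1/2$, we have $n\le\frac32\sqrt{2/\gamma}$.

For a unit $v\in\mathcal V$, let $\theta=v^TF$, and let $\bar\theta_t$ be its posterior mean after $t$ draws. Orthogonality of martingale increments and Jensen's inequality give
$$\mathbb E\bar\theta_\tau^2=\mathbb E\bar\theta_{\min\{\tau,2n\}}^2+\mathbb E[(\bar\theta_\tau-\bar\theta_{2n})^2;\tau>2n]\le\mathbb E\bar\theta_{2n}^2+\mathbb E[(\theta-\bar\theta_{2n})^2;\tau>n].$$

Let $\tilde\theta$ be the average of $v_{\hat y_t}$ over $n<t\le2n$. Given $F$, it is independent of $\{\tau>n\}$, with mean $\theta$ and variance at most $1/n$. Since the posterior mean minimizes the conditional squared error,
$$\mathbb E[(\theta-\bar\theta_{2n})^2;\tau>n]\le\mathbb E[(\theta-\tilde\theta)^2;\tau>n]\le\frac{\mathbb P(\tau>n)}n\le\frac{\mathbb E\tau}{n^2}\le\frac{\lambda(H_\tau)}2.$$
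Thus $\lambda(H_{2n})\ge\lambda(H_\tau)/2\ge\gamma/2$, and $\Gamma^{\rm na}\ge\gamma/(4n)\ge\gamma^{3/2}/9$. Taking the supremum over $\tau$ proves (2).

**Step 2: the upper bound for $k\ge3$.** Lemma 1 gives $\Gamma/\Gamma^{\rm na}\le1/(k\sigma)$. A weighted geometric mean of (2) and $\Gamma^{\rm na}\ge k\sigma^2$ gives
$$\Gamma^{\rm na}\ge(\Gamma^{3/2}/9)^{2/3}(k\sigma^2)^{1/3}=\Gamma\,(k\sigma^2/81)^{1/3}.$$
Both resulting bounds on $\Gamma/\Gamma^{\rm na}$ decrease with $\sigma$, so they hold with $\sigma_0$ in its place.

**Step 3: two classes.** Take the parameters used in (10), and always make $K=\ell b$ draws. By Lemma 1, $\lambda(H_K)\gtrsim A/\delta^2$, so $\Gamma^{\rm na}\gtrsim A/\ell$. By (5), $a\ge A\ge\sigma^2$, and hence $\ell\lesssim\log(1/\sigma)$. Theorem 1 now gives $G_2(\sigma_0)\lesssim\log(1/\sigma_0)$.

For the converse, take Example 2 with $\sigma=\sigma_0$, for which $\Gamma\asymp\sigma_0$. After $K\ge1$ draws, the posterior mean of the margin is zero unless all draws agree. Therefore
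$$2\lambda(H_K)=\frac{4\sigma_0^2}{2\sigma_0+(1-2\sigma_0)2^{1-K}}\le\min\{2\sigma_0,\ 2^{K+1}\sigma_0^2\}.$$
Splitting at $K=\frac12\log_2(1/\sigma_0)$ shows that $\lambda(H_K)\lesssim K\sigma_0/\log(1/\sigma_0)$ for every $K$. Averaging over a random $K$ gives $\Gamma^{\rm na}\lesssim\sigma_0/\log(1/\sigma_0)$.

**Step 4: an extremal predictor for $k\ge3$.** If $\sigma_0>1/(8k)$, the required lower bound follows from $G_k\ge1$. Otherwise put
$$\rho=\sqrt{2k\sigma_0}\le\tfrac12,\qquad\delta=\begin{cases}(k\sigma_0^2)^{1/6}&\text{if }\sigma_0<1/(8k^2),\\0&\text{otherwise.}\end{cases}$$
Then $\delta^2\le1/(4k)$. Give $F$ the following source law, in which the sign is uniform.

| Type | Value of $F$ | Probability |
|---|---|---|
| Common | $\frac{1\pm\rho}2e_1+\frac{1\mp\rho}2e_2$ | $2/k-\delta^2/2$ |
| Rare | $\frac{1\pm\delta}4e_1+\frac{1\mp\delta}4e_2+\frac12e_3$ | $\delta^2$ |
| Pure | $e_3$ | $1/k-\delta^2/2$ |
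| Pure | $e_j$, for each $j\ge4$ | $1/k$ |

The mean is $\mathbf 1/k$, so this law defines a calibrated predictor.

Let $u=(e_1-e_2)/\sqrt2$ and $\theta=F_1-F_2$. Symmetry between labels 1 and 2 makes $u$ an eigenvector of $C$. Its eigenvalue is $\mathbb E\theta^2/2$, which lies between $\rho^2/(2k)=\sigma_0$ and $\rho^2/k+\delta^4/8\le3\sigma_0$. If $v\perp u$, then $v_1=v_2$ and
$$v^TCv\ge\frac{v_1^2}k+\frac{v_3^2}{2k}+\sum_{j\ge4}\frac{v_j^2}k\ge\frac{\|v\|^2}{2k}.$$
Thus $\sigma_0\le\sigma\le3\sigma_0$.

If a rule $\tau\ge1$ treats labels 1 and 2 symmetrically, then $u$ is also an eigenvector of $H_\tau$. Since $H_\tau\succeq kC^2$,
$$\lambda(H_\tau)\ge\min\{u^TH_\tau u,\ 1/(4k)\}.\tag{11}$$

**Step 5: non-adaptive rules.** Make $K$ draws and also reveal the type, which can only increase the information. Pure types have $\theta=0$. For the other types, the number $n\le K$ of draws in $\{1,2\}$ is independent of the sign. These draws are $\pm1$ variables with mean $\pm d$, where $d=\rho$ for the common type and $d=\delta$ for the rare type.

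If their sum is $S$, the posterior mean of the sign is $\tanh(S\operatorname{artanh}d)$. Since $d\le1/2$, its second moment is at most
$$\min\{1,\ 2d^2(n+n^2d^2)\}\le4Kd^2.$$
It follows that
$$2u^TH_Ku\le\frac2k\cdot\rho^2\cdot4K\rho^2+\delta^2\cdot\frac{\delta^2}4\cdot4K\delta^2\le33Kk\sigma_0^2.$$
Averaging over a random $K$ gives
$$\Gamma^{\rm na}\le17k\sigma_0^2.\tag{12}$$

**Step 6: adaptive rules.** We use a short first stage to select examples, and make $n$ more draws on those selected. For a selected example, let $h$ be the frequency of label 1 minus that of label 2 in these $n$ draws. Otherwise let $h=0$. Then
$$\mathbb E[h\theta]=\mathbb E[\theta^2;\text{selected}],\qquad\mathbb Eh^2\le\mathbb E[\theta^2+1/n;\text{selected}].$$

Suppose that $\delta=0$. Draw once, select the example if the label is 1 or 2, and take $n=\lceil\rho^{-2}\rceil$. The cost is at most $1+2/(k^2\sigma_0)\le17$. We have $\mathbb E[h\theta]=2\rho^2/k$ and $\mathbb Eh^2\le4\rho^2/k$. Lemma 1 and (11) give $\lambda(H_\tau)\ge\sigma_0$. By (12),
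$$\Gamma/\Gamma^{\rm na}\gtrsim1/(k\sigma_0).$$

Suppose that $\delta>0$. Draw twice, select the example if exactly one label is 3, and take $n=\lceil\delta^{-2}\rceil$. Only the rare type can be selected, and it is selected with probability $1/2$. The cost is therefore at most $3$. We have $\mathbb E[h\theta]=\delta^4/8$ and $\mathbb Eh^2\le5\delta^4/8$. Lemma 1 and (11) give $\Gamma\ge\delta^4/240$, while (12) reads $\Gamma^{\rm na}\le17\delta^6$. Hence
$$\Gamma/\Gamma^{\rm na}\gtrsim(k\sigma_0^2)^{-1/3}.$$

These two cases prove the lower bound on $G_k$. In the second case we also have $\Gamma^{\rm na}\lesssim\Gamma^{3/2}$, and $\Gamma\le3\sigma_0$ can be made arbitrarily small. The exponent in (2) therefore cannot be lowered. ∎

### B.6 Proof of Theorem 3

**Step 1: the family.** Let $F\sim\mu$. For $|t|<1$, put $z=\mathbf 1+tv$, which has positive entries, and define
$$c_y(t)=k\,\mathbb E_\mu\frac{F_y}{F^Tz},\qquad(w_t)_y=z_yc_y(t),\qquad F^{(t)}_y=\frac{F_y/c_y(t)}{\sum_jF_j/c_j(t)}.$$
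The entries of $w_t$ are positive and sum to $k$. Moreover,
$$\mathbb E_\mu\frac{F^{(t)}_y}{w_t^TF^{(t)}}=\frac1{c_y(t)}\,\mathbb E_\mu\frac{F_y}{F^Tz}=\frac1k.$$

Let $\nu_t$ be the law of $F^{(t)}$, and set $\mu_t(d\zeta)=\nu_t(d\zeta)/(\zeta^Tw_t)$. The last display shows that $\mu_t$ is a probability measure with mean $\mathbf 1/k$. It is therefore the source law of a calibrated predictor, and its target law under $w_t$ is $\nu_t$. The family is weakly continuous, and $c(0)=\mathbf 1$ gives $(\mu_0,w_0)=(\mu,\mathbf 1)$.

Differentiating at zero gives $c'(0)=-kCv=-k\sigma v$. Hence $\psi(t)=v^Tw_t$ has $\psi'(0)=1-k\sigma$.

**Step 2: the information.** Generate each target example by sampling $F\sim\mu$ and drawing its labels from $F^{(t)}$. Reveal every $F$ to the procedure. This can only help it, and the law of these variables does not depend on $t$.

Given $F$, the Fisher information about $t$ in one draw is
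$$\operatorname{Var}_{y\sim F^{(t)}}\!\left(\frac{c'_y(t)}{c_y(t)}\right)\le\max_y\left(\frac{c_y'(t)}{c_y(t)}\right)^2.$$
The right side does not depend on $F$, and it tends to $k^2\sigma^2\|v\|_\infty^2$ as $t\to0$. The scores of successive draws are martingale differences, so the total information is at most $N$ times this bound.

Apply (3) on $[-r',r']$ with $r'\le r$. Multiplying by $N$, and letting $N\to\infty$ and then $r'\to0$, gives the stated bound. ∎
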